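# Minimax rates for using the children of a target under unknown manipulations

Claude

*Autonomous unpublished manuscript*

## Abstract

When the manipulated features of a causal network are unknown, Yin et al. (2008) predict a target from its parents alone. We determine how far this rule can be improved with $N$ unlabeled test observations. We consider a fixed, known network with finite-valued features and a binary target. The target's mechanism is known, is nowhere deterministic, and responds to each parent at every configuration. All other mechanisms may change arbitrarily, except that the parents' conditional probabilities stay bounded away from zero.

Let $\kappa$ be the least number of children that, between them, are reached from every parent by directed paths avoiding the target and the other parents. The minimax excess squared error has order $1$ if $\kappa=1$, order $N^{-1/2}$ if $\kappa=2$, and order $N^{-1}$ otherwise. A likelihood algorithm that reads only the Markov blanket attains the last two rates without knowing $\kappa$. If the training distribution is known and manipulations only randomize features, the middle rate improves to $N^{-1}$. For targets with three or more classes, we construct networks with exact rate $N^{-r/(r+1)}$ for every positive integer $r$.

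**Keywords:** Causal network, Minimax rate, Prediction under manipulation, Unlabeled data.

## 1. Introduction

The effects of a variable are often its best predictors, but a manipulation can make them misleading. A cough is evidence of lung disease in an ordinary population, and it may say nothing once an irritant is released into the air. For this reason Yin et al. (2008) orient the edges around a target before selecting features. When the manipulated set is unknown, they keep only the parents, and they acknowledge that this heuristic can lose useful variables.

Without test data, invariant predictors of this kind are optimal in a worst-case sense (Rojas-Carulla et al., 2018). Larger feature sets can be used when the manipulations are restricted (Pfister et al., 2021; Kühne et al., 2026). In the challenge that motivated Yin et al., however, the features of the whole test set were available (Guyon et al., 2008). The parents then serve as noisy labels, from which the new behavior of the children might be learned.

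The closest earlier result is that of Eastwood et al. (2023). They use such labels to learn the optimal test predictor consistently, provided that the stable and unstable features are independent given the target. In a causal network, a single edge from a parent of the target to one of its children generally violates this assumption. Goddard and Xiang (2026) give finite-sample guarantees under a different partial invariance assumption. Allman et al. (2015) study generic identifiability of networks with a hidden variable, which does not give error bounds uniform over manipulations.

In this paper we find the minimax rate for every finite-valued network with a binary target. We assume a known graph and target mechanism, and the two regularity conditions of Section 2. The answer depends on a single covering number $\kappa$ of the graph.

| Manipulations | $\kappa=1$ | $\kappa=2$ | $3\le\kappa\le\infty$ |
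|---|---|---|---|
| General changes of mechanisms | $1$ | $N^{-1/2}$ | $N^{-1}$ |
| Randomizations of a known training distribution | $1$ | $N^{-1}$ | $N^{-1}$ |

Table 1: Order of the minimax excess squared error for a fixed network.

The main point is the boundary between $\kappa=2$ and $\kappa=3$. On both sides the optimal predictor is identifiable. For $\kappa\ge3$, unlabeled observations give the same rate as labeled ones, even if every parent acts directly on some child. For $\kappa=2$, general manipulations force the sample size to be squared.

Section 2 describes the problem. Section 3 gives the algorithm, the matching lower bounds and examples. Section 4 treats randomizations and targets with several classes, and Section 5 discusses limitations. Appendix A contains the lemmas, and Appendix B proves the theorems.

## 2. Prediction under unknown manipulations

### 2.1 Test distributions and regret

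Let $G$ be a directed acyclic graph over a target $T\in\{0,1\}$ and features $X$ with a finite joint state space $\mathcal X$. Each feature has at least two states, including $0$ and $1$. The target has at least one child, and it has parents $Z=\{Z_1,\dots,Z_p\}$, $p\ge1$, with state space $\mathcal Z=\prod_i\mathcal Z_i$. Write $\pi(z)=P(T=1\mid Z=z)$.

**(A1)** For every $z$ we have $0<\pi(z)<1$. For every $z$ and $i$, there is a configuration $z^{(i)}$, differing from $z$ only in coordinate $i$, with $\pi(z^{(i)})\ne\pi(z)$.

A linear logistic model with nonzero coefficients satisfies (A1). We fix the choices $z^{(i)}$ and put
$$\tau=\min_z\min\{\pi(z),1-\pi(z)\},\qquad \gamma=\min_{z,i}|\pi(z)-\pi(z^{(i)})|.$$

A test distribution has the form
$$Q(t,x)=\pi(z)^t(1-\pi(z))^{1-t}\prod_{V\in X}\theta_V(x_V\mid pa_V).$$
The tables $\theta_V$ are unknown. We restrict them only so that the parents continue to vary.

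**(A2)** Every entry of every $\theta_{Z_i}$ is at least $\eta$, where $0<\eta\le\min_i|\mathcal Z_i|^{-1}$ is fixed.

Let $\mathcal Q$ be the class of these distributions. Write $Q_X$ for the law of the features and $\mu_Q(x)=Q(T=1\mid x)$. The *regret* of a predictor $g$ is its excess squared error,
$$L_Q(g)=\sum_x Q(x)\{g(x)-\mu_Q(x)\}^2 .$$
A procedure is given $G$, $\pi$ and $N\ge1$ independent observations from $Q_X$, and it returns a predictor $\hat g$. The minimax regret is
$$\mathcal E_N=\inf_{\hat g}\ \sup_{Q\in\mathcal Q}\ E\,L_Q(\hat g).$$
The risk of a fixed procedure is continuous in the tables. Hence $\mathcal E_N$ is unchanged if all tables are required to be strictly positive.

### 2.2 The bypass number

A *bypass* is a directed path that starts at a parent of $T$ and has no later node in $Z\cup\{T\}$. For a feature $V\notin Z$, let $R(V)$ be the set of parents from which a bypass leads to $V$.

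The *bypass number* $\kappa$ is the least number of children $Y$ of $T$ whose sets $R(Y)$ cover $Z$. If there is no such cover, $\kappa=\infty$. The condition $\kappa\ge3$ always includes this case.

## 3. Local adaptation and its limits

### 3.1 The Local-Refit algorithm

The algorithm needs the parents of $T$, its children, and the parent sets of these children. It also takes an estimate $\hat\pi$ from the training data.

> **Algorithm: Local-Refit** (Estimate $\hat\pi$; Unlabeled data $x_1,\dots,x_N$)
>
> (a) For candidate tables of the children, define
> $$F_t(x)=\hat\pi(z)^t(1-\hat\pi(z))^{1-t}\prod_{Y\text{ child of }T}\theta_Y(x_Y\mid pa_Y),$$
> where $T=t$ in each $pa_Y$.
>
> (b) Choose tables maximizing $\prod_j\{F_0(x_j)+F_1(x_j)\}$.
>
> (c) Return $\hat g=F_1/(F_0+F_1)$, using $\hat\pi(z)$ where the denominator vanishes.

Let $D$ be the total number of entries in the tables of the children.

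**Theorem 1** *Suppose that (A1) and (A2) hold and that $\hat\pi:\mathcal Z\to(0,1)$ is fixed. Put*
$$\varepsilon=\max_z|\operatorname{logit}\hat\pi(z)-\operatorname{logit}\pi(z)|,\qquad \delta=\frac{\min\{D\log(ND+1),\,|\mathcal X|\}}{N}+\varepsilon^2 .$$
*For every $Q\in\mathcal Q$, the output of Local-Refit satisfies*
$$E\,L_Q(\hat g)\le C\delta\quad\text{if }\kappa\ge3,\qquad E\,L_Q(\hat g)\le C\delta^{1/2}\quad\text{if }\kappa=2 .$$
*The constant $C$ depends only on $\pi$ (including its domain) and $\eta$.* ■

In particular, $C$ does not depend on the number of children, their state spaces or the size of the network.

### 3.2 Lower bounds

Put $v=\max_z\pi(z)(1-\pi(z))$ and $w=\prod_i\{1-(|\mathcal Z_i|-1)\eta\}$.

**Theorem 2** *Suppose that (A1) and (A2) hold. There is $c>0$, depending only on $\pi$, such that the following hold for every $N$.*

*(a) If $\kappa=1$ and a child $Y$ with $R(Y)=Z$ has $q$ states, then*
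$$w\max\Big\{\frac v4,\ v-\frac1{4q}\Big\}\le\mathcal E_N\le v .$$
*The parents-only predictor $\pi(z)$ satisfies the upper bound.*

*(b) If $\kappa=2$, then $\mathcal E_N\ge cN^{-1/2}$.*

*(c) For every network, $\mathcal E_N\ge cN^{-1}$, even if the $N$ observations are labeled.* ■

Theorems 1 and 2, with $\hat\pi=\pi$, give the first row of Table 1. When $\kappa=1$, the worst-case regret of the parents-only rule is optimal up to a factor that tends to one as $q\to\infty$ and $\eta\to0$.

### 3.3 Comparison between networks

**Example 1.** In the LUCAS network used by Yin et al., no bypass leads from Smoking or Genetics to Coughing or Fatigue. Thus $\kappa=\infty$, and Local-Refit has the rate $N^{-1}$.

**Example 2.** Let $G_p$ have the edges
$$Z_j\to T,\qquad T\to Y_j,\qquad Z_j\to Y_j,\qquad j=1,\dots,p .$$
Here $\kappa=p$, and the parents are in general dependent on the children given $T$. For $p\ge2$, every edge is oriented in the Markov equivalence class. Nevertheless the rate is $N^{-1/2}$ for $G_2$ and $N^{-1}$ for $G_3$.

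The difficulty in $G_2$ is a rare conflict between two reliable children. The frequency of the conflict does not show which child is wrong. That must be learned from small changes in the frequencies of common events. In $G_3$, the third parent supplies noisy labels within the conflict itself. The proof of Theorem 1 shows that control of pairs also resolves conflicts among any number of children.

**Example 3.** Replace the edge $Z_2\to Y_2$ of $G_2$ by a long directed path. Then $\kappa=2$. Deleting the middle edge of this path gives $\kappa=\infty$. Hence no neighborhood of $T$ of fixed radius determines the rate. Local-Refit performs the same computation in both networks and attains the optimal rate in each.

## 4. Randomizations and targets with several classes

In the simulations of Yin et al., manipulated features are drawn independently of their parents. Suppose that the procedure knows a training distribution $P\in\mathcal Q$. The test distribution $Q\in\mathcal Q$ is obtained by replacing the tables of an unknown set of features with unknown tables that ignore their parents. Let $\mathcal E_N^{\rm rand}$ be the supremum over $P$ of the resulting minimax regret.

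**Theorem 3** *Suppose that (A1) and (A2) hold, and fix the network, its state spaces, $\pi$ and $\eta$. Then $\mathcal E_N^{\rm rand}=\Theta(1)$ if $\kappa=1$, and $\mathcal E_N^{\rm rand}=\Theta(N^{-1})$ if $\kappa\ge2$.* ■

We now return to general changes of mechanisms and let $T$ have $k\ge3$ classes. Then $\pi(z)$ and $\mu_Q(x)$ are probability vectors, and regret uses the squared Euclidean distance.

**Theorem 4** *Consider $G_p$ with $p\ge3$, binary children and $k\ge3$ classes. Suppose that (A2) holds and that every $\pi(z)$ is strictly positive. Suppose also that, for every $z$ and $i$, the vectors obtained from $\pi(z)$ by varying $z_i$ span $\mathbb R^k$. Then, for fixed $\pi$ and $\eta$,*
$$\mathcal E_N=\Theta\big(N^{-r/(r+1)}\big),\qquad r=\Big\lceil\frac{p-2}{k-2}\Big\rceil .$$
■

With three classes, the networks $G_3,G_4,G_5,\dots$ have exponents $1/2,2/3,3/4,\dots$. The jump to $N^{-1}$ at $\kappa=3$ is therefore special to binary targets.

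## 5. Discussion

For a binary target satisfying our assumptions, the bypass number settles the rate at which the information in the children can be recovered. The lower bounds give the procedure the whole graph, so better structural learning cannot remove them. The upper bounds use only the families of the target and its children, which we have assumed to be known.

Our rates are worst-case rates, and the lower bounds slower than $N^{-1}$ use table entries at or near zero. We have not optimized the dependence of $C$ on the number of parents. The log-likelihood in Local-Refit need not be concave, and we make no claim about computing time. For three or more classes, the rate on a general graph remains open.

## Appendix A.

This appendix contains four lemmas. We write $h^2(U,U')=\sum(\sqrt U-\sqrt{U'})^2$ and use the standard inequalities $h^2\le \mathrm{KL}\le\chi^2$ for probability distributions. We also use the following facts for $r,r'>0$:
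$$\Big|\log\frac r{r'}\Big|\le3\,\frac{|r-r'|}{r+r'}\ \text{ if }\ \frac{|r-r'|}{r+r'}\le\frac12,\qquad |r-r'|\le\Big|\log\frac r{r'}\Big|\ \text{ if }\ r,r'\le1. \tag{1}$$

### From pairs to all children

Let $\mathcal J$ be a nonempty family of subsets of $Z$ that is closed under taking subsets. For $J,K\in\mathcal J$, let
$$\mathcal S(J,K)=\{L: L\subseteq J\text{ or }L\subseteq K\},$$
and let $\mathfrak D$ be the collection of these families. For $u\in\mathbb R^{\mathcal J}$, write $u(\mathcal S)=\sum_{L\in\mathcal S}u_L$.

The next proof extends the familiar Möbius inversion argument that a quadratic on the Boolean cube is determined by its values at points of weight at most two.

**Lemma 1** *There is $c_p$, depending only on $p$, such that for all $u,u'\in\mathbb R^{\mathcal J}$,*
$$\min\{|u(\mathcal J)|,|u'(\mathcal J)|\}\le c_p\max_{\mathcal S\in\mathfrak D}\min\{|u(\mathcal S)|,|u'(\mathcal S)|\}.$$

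**Proof.** Color each member of $\mathfrak D$ red or blue. We claim that the all-ones vector lies in the span of the indicator vectors of one color.

Otherwise there are vectors $\alpha,\beta$ with $\alpha(\mathcal J)=\beta(\mathcal J)=1$, such that $\alpha(\mathcal S)=0$ for red $\mathcal S$ and $\beta(\mathcal S)=0$ for blue $\mathcal S$. For $\mathcal D\in\mathfrak D$, put
$$\lambda_{\mathcal D}=\sum_{(J,K):\,\mathcal S(J,K)=\mathcal D}\alpha_J\beta_K .$$
If $\mathcal S\subseteq\mathcal J$ is closed under subsets, then $J,K\in\mathcal S$ exactly when $\mathcal S(J,K)\subseteq\mathcal S$. Thus
$$\alpha(\mathcal S)\beta(\mathcal S)=\sum_{\mathcal D\in\mathfrak D,\ \mathcal D\subseteq\mathcal S}\lambda_{\mathcal D}.$$
The left side vanishes for every $\mathcal S\in\mathfrak D$. Induction on $|\mathcal D|$ gives $\lambda_{\mathcal D}=0$ for all $\mathcal D$. Taking $\mathcal S=\mathcal J$ gives $1=0$, which proves the claim.

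Now color $\mathcal S$ red if $|u(\mathcal S)|\le|u'(\mathcal S)|$, and blue otherwise. By the claim, either $u(\mathcal J)$ is a linear combination of the red values $u(\mathcal S)$, or $u'(\mathcal J)$ is a linear combination of the blue values $u'(\mathcal S)$. The coefficients depend only on $\mathcal J$ and the coloring, and for a given $p$ there are finitely many of these. ■

### From the law of the features to the predictor

**Lemma 2** *Assume (A1) and (A2). Let $Q,Q'\in\mathcal Q$ differ only in the tables of the children of $T$, and put $h=h(Q_X,Q'_X)$. Give $\mu_{Q'}$ arbitrary values in $[0,1]$ where $Q'(x)=0$.*

*(i) If $\kappa\ge3$, then $L_Q(\mu_{Q'})\le Ch^2$.*

*(ii) If $\kappa\ge2$, then $L_Q(\mu_{Q'})\le Ch$.*

*(iii) Suppose that $\kappa\ge2$ and that, for each child, its two tables agree or at least one ignores $T$. Then $L_Q(\mu_{Q'})\le C_Gh^2$.*

*Here $C$ depends only on $\pi$ and $\eta$, and $C_G$ may also depend on $G$.*

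**Proof.** We may assume that all tables are positive. Indeed, mixing every table with a fraction $s$ of the uniform table preserves the hypotheses. As $s\to0$, the terms of the regret with $Q(x)Q'(x)>0$ converge. The remaining terms of the original regret sum to at most $h^2\le\sqrt2\,h$.

Let $\mathcal A$ be the set of features outside $Z$. Call $S\subseteq\mathcal A$ *closed* if it contains every parent in $\mathcal A$ of each of its members. Put $R(S)=\bigcup_{V\in S}R(V)$.

For closed $S$, let $a_S$ and $b_S$ be the product $\prod_{V\in S}\theta_V$ evaluated at $T=1$ and $T=0$ respectively, and put
$$f_S=\pi a_S+(1-\pi)b_S .$$
For fixed $z$, these are probability distributions of $x_S$, and they are marginals of $a_{\mathcal A},b_{\mathcal A},f_{\mathcal A}$. The functions $a_S,b_S$ depend on $z$ only through $R(S)$. Primes refer to $Q'$, and $\Delta$ denotes the unprimed quantity minus the primed one.

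We have $Q(x)=\rho(x)f_{\mathcal A}(x)$ and $Q'(x)=\rho(x)f'_{\mathcal A}(x)$, where $\rho=\prod_i\theta_{Z_i}\in[\eta^p,1]$. Marginalization does not increase Hellinger distance. Thus, for every closed $S$ and every $\phi(z,x_S)\ge0$,
$$\sum_{z,x_S}\big(\sqrt{f_S}-\sqrt{f_S'}\big)^2\le\eta^{-p}h^2,\qquad E_Q\phi\le\sum_{z,x_S}f_S\phi . \tag{2}$$

Let $x^{(i)}$ be $x$ with $z$ replaced by $z^{(i)}$. Define
$$d_S=\frac{|\Delta f_S|}{f_S+f_S'},\qquad e_S(x)=d_S(x)+\sum_{Z_i\notin R(S)}d_S(x^{(i)}).$$
By (2), $\sum f_Sd_S^2\le2\eta^{-p}h^2$. If $Z_i\notin R(S)$, then $f_S(x)\le f_S(x^{(i)})/\tau$. The map $z\mapsto z^{(i)}$ is at most $|\mathcal Z|$-to-one. Therefore
$$E_Q\,e_S^2\le Ch^2. \tag{3}$$

If $Z_i\notin R(S)$, the values of $\Delta f_S$ at $x$ and $x^{(i)}$ are two mixtures of the same numbers $\Delta a_S$ and $\Delta b_S$. Solving these two linear equations gives
$$|\Delta a_S|+|\Delta b_S|\le\frac{|\Delta f_S(x)|+|\Delta f_S(x^{(i)})|}{\gamma}\le\frac{e_S}{\gamma}\,(a_S+a_S'+b_S+b_S'). \tag{4}$$
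This inversion is the classical use of a variable that changes only the mixing weights; see Henry et al. (2014) and Eastwood et al. (2023).

Let $\mathcal J$ consist of all subsets of the sets $R(Y)$, where $Y$ is a child of $T$. For $J\in\mathcal J$, define the possibly empty block $\mathcal A_J=\{V\in\mathcal A:R(V)=J\}$. Let $S^*$ be the union of all these blocks, and let $S(J,K)$ be the union of those indexed by $\mathcal S(J,K)$.

An edge $U\to V$ within $\mathcal A$ implies $R(U)\subseteq R(V)$, so these unions are closed. Also $R(S(J,K))\subseteq J\cup K$. Since $S^*$ contains every child,
$$\mu_Q=\pi a_{S^*}/f_{S^*},\qquad 1-\mu_Q=(1-\pi)b_{S^*}/f_{S^*}. \tag{5}$$

*Part (i).* Since $\kappa\ge3$, we have $J\cup K\ne Z$ for all $J,K\in\mathcal J$. Thus (4) applies to every $S(J,K)$. Let $e$ be the maximum of $e_S$ over these sets and $S^*$. There are at most $4^p+1$ such sets, so $E_Qe^2\le Ch^2$. It suffices to prove $|\mu_Q-\mu_{Q'}|\le Ce$ at each $x$, and we may assume $e\le\gamma/4$.

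For $S=S(J,K)$, consider the larger of $a_S+a_S'$ and $b_S+b_S'$. By (4) and (1),
$$\min\{|\log(a_S/a_S')|,\ |\log(b_S/b_S')|\}\le6e/\gamma .$$
Both logarithms are sums over blocks. By Lemma 1, the same minimum for $S^*$ is at most $6c_pe/\gamma$. Moreover $|\log(f_{S^*}/f'_{S^*})|\le3e$. By (5), at least one of
$$\Big|\log\frac{\mu_Q}{\mu_{Q'}}\Big|,\qquad\Big|\log\frac{1-\mu_Q}{1-\mu_{Q'}}\Big|$$
is at most $(6c_p/\gamma+3)e$. The second inequality in (1) completes this part.

*Part (ii).* Now $J\ne Z$ for each $J\in\mathcal J$. For $S=S(J,J)$, the first inequality in (4), together with (2) and Cauchy–Schwarz, gives
$$\|\Delta a_S\|_1+\|\Delta b_S\|_1\le Ch,$$
where the norms sum over $z$ and $x_S$.

Put $S^-=S\setminus\mathcal A_J$, which is closed, and $\psi_J=a_S/a_{S^-}$. Then $a_{S^*}=\prod_J\psi_J$. Order the blocks by increasing $|J|$, and replace the conditional distributions $\psi_J$ by $\psi_J'$ one at a time, starting with the last. The replacement at $J$ changes the product in norm by
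$$\sum_{z,x_S}a_{S^-}|\Delta\psi_J|\le\|\Delta a_S\|_1+\|\Delta a_{S^-}\|_1\le2\|\Delta a_S\|_1 .$$
There are at most $2^p$ blocks, so $\|\Delta a_{S^*}\|_1\le Ch$. The same holds for $b$. Finally,
$$f_{S^*}|\mu_Q-\mu_{Q'}|\le|\Delta a_{S^*}|+|\Delta f_{S^*}|,$$
and (2) gives the result.

*Part (iii).* Let $e$ be the maximum of $e_S$ over all closed sets, so that $E_Qe^2\le C_Gh^2$. It suffices to prove $|\mu_Q-\mu_{Q'}|\le C_Ge$ at points where $e\le1/10$.

Order $\mathcal A$ topologically. Let $S_j$ consist of its first $j$ features, and put $\mu_j=\pi a_{S_j}/f_{S_j}$. We show that
$$|\Delta\mu_j|\le4|\Delta\mu_{j-1}|+Ce. \tag{6}$$
This is enough, because $\Delta\mu_0=0$ and the last $\mu_j$ is $\mu_Q$. Let $V$ be the $j$th feature.

Suppose first that the tables of $V$ agree. We may assume $|\Delta\mu_{j-1}|\le1/4$ and, by exchanging the classes, $\mu_{j-1}+\mu'_{j-1}\ge1$. Both numbers are then at least $3/8$. We have
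$$\log\frac{\mu_j}{\mu'_j}=\log\frac{\mu_{j-1}}{\mu'_{j-1}}+\log\frac{f_{S_{j-1}}}{f'_{S_{j-1}}}-\log\frac{f_{S_j}}{f'_{S_j}} .$$
Its absolute value is at most $3|\Delta\mu_{j-1}|+6e$, which gives (6).

Otherwise $V$ is a child, and one of its tables ignores $T$. Since (6) and $e$ are symmetric in $Q,Q'$, let this be the table under $Q$, with value $\theta$ at $x$. Then $\mu_j=\mu_{j-1}$. Let $\theta_0,\theta_1$ be the values under $Q'$ for $T=0,1$, and put $m(r)=(1-r)\theta_0+r\theta_1$.

Whenever $V\notin S$ and both $S$ and $S\cup\{V\}$ are closed,
$$f_{S\cup\{V\}}/f_S=\theta,\qquad f'_{S\cup\{V\}}/f'_S=m(\pi a'_S/f'_S).$$
Let $S$ be the smallest such set. Then $R(S\cup\{V\})=R(V)$, and we can choose $Z_i\notin R(V)$. Let $r_1,r_2$ be the values of $\pi a'_S/f'_S$ at $x,x^{(i)}$, and let $r_0=\mu'_{j-1}$.

Apply the last display to $S_{j-1}$ at $x$, and to $S$ at $x$ and $x^{(i)}$. By (1), $|\log(m(r_l)/\theta)|\le6e$ for $l=0,1,2$. Hence $|m(r_l)/\theta-1|\le9e$ and $m(r_0)\ge\theta/2$. With $\omega=|\theta_1-\theta_0|/\theta$, this gives
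$$\omega|r_0-r_1|\le18e,\qquad\omega|r_1-r_2|\le18e .$$
Since $\pi(z)(1-\pi(z))f'_S(x^{(i)})\le f'_S(x)$, we also have
$$|r_1-r_2|=\frac{a'_Sb'_S\,|\pi(z)-\pi(z^{(i)})|}{f'_S(x)f'_S(x^{(i)})}\ge\gamma\, r_1(1-r_1).$$
Thus $r_0(1-r_0)\le|r_0-r_1|+|r_1-r_2|/\gamma$, and
$$|\mu'_j-\mu'_{j-1}|=\frac{r_0(1-r_0)|\theta_1-\theta_0|}{m(r_0)}\le36(1+1/\gamma)e .$$
This proves (6). ■

### Two statistical lemmas

The next lemma uses the standard bracketing argument for maximum likelihood (Wong and Shen, 1995). The one after it is Le Cam's two-point method (Tsybakov, 2009).

**Lemma 3** *Let $Q'$ be $Q$ with the tables of the children replaced by those from Local-Refit. Then $E\,h^2(Q_X,Q'_X)\le C_0\delta$ for an absolute constant $C_0$. This remains true if the maximization is restricted to a closed set containing the true tables.*

**Proof.** Obtain $Q^\circ$ from $Q$, and $\hat Q$ from $Q'$, by replacing $\pi$ with $\hat\pi$. Bernoulli distributions whose logits differ by at most $\varepsilon$ have divergence at most $\varepsilon^2/8$. Hence $\mathrm{KL}(Q_X\|Q^\circ_X)$ and $h^2(Q'_X,\hat Q_X)$ are at most $\varepsilon^2/8$. The tables of non-children do not involve $T$, so step (b) gives
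$$\prod_j\hat Q(x_j)\ge\prod_jQ^\circ(x_j). \tag{7}$$

Let $P_N$ be the empirical distribution. We have $E\,\mathrm{KL}(P_N\|Q_X)\le E\chi^2(P_N\|Q_X)\le|\mathcal X|/N$. By (7),
$$E\,\mathrm{KL}(P_N\|\hat Q_X)\le E\,\mathrm{KL}(P_N\|Q^\circ_X)\le|\mathcal X|/N+\varepsilon^2/8 .$$
The triangle inequality for $h$ gives the bound involving $|\mathcal X|$.

For the other bound, round each fitted entry up to a multiple of $1/(ND)$. The product formula, summed over $t$, gives a function $\hat U\ge\hat Q_X$ of total mass at most $e^{1/N}\le1+2/N$. In particular $h^2(\hat U,\hat Q_X)\le2/N$. The function $\hat U$ belongs to a fixed family of at most $(ND+1)^D$ functions.

For a member $U$, put $I(U)=\sum_x\sqrt{U(x)Q(x)}$. By (7), $I(\hat U)>0$ almost surely. If $I(U)>0$, the variable $I(U)^{-N}\prod_j\sqrt{U(x_j)/Q(x_j)}$ has mean one. Summing over the family and applying Jensen's inequality gives
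$$E\Big[\frac12\sum_j\log\frac{\hat U(x_j)}{Q(x_j)}-N\log I(\hat U)\Big]\le D\log(ND+1).$$
By (7), the first term has expectation at least $-N\varepsilon^2/16$. Also
$$-\log I(\hat U)\ge1-I(\hat U)\ge h^2(\hat U,Q_X)/2-1/N.$$
The triangle inequality completes the proof. ■

**Lemma 4** *If $\chi^2(Q'_X\|Q_X)\le1/(2N)$, then every procedure has expected regret at least $\Lambda/8$ under $Q$ or under $Q'$, where*
$$\Lambda=\sum_x\min\{Q(x),Q'(x)\}\,|\mu_Q(x)-\mu_{Q'}(x)|^2 .$$
*If $Q_X=Q'_X$, the bound is $\Lambda/4$.*

**Proof.** Every $g$ satisfies $L_Q(g)+L_{Q'}(g)\ge\Lambda/2$. By Pinsker's inequality, the two sample distributions have total variation distance at most $1/2$. Integrate the first inequality against their pointwise minimum. This has mass at least $1/2$, and mass one if $Q_X=Q'_X$. ■

## Appendix B.

This appendix proves the theorems of Sections 3 and 4.

**Proof of Theorem 1.** Take $Q'$ from Lemma 3, and set $\mu_{Q'}=\hat g$ where $Q'(x)=0$. Replacing $\pi$ by $\hat\pi$ changes the posterior logit by at most $\varepsilon$, so $|\hat g-\mu_{Q'}|\le\varepsilon/4$. Thus
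$$L_Q(\hat g)\le2L_Q(\mu_{Q'})+\varepsilon^2/8 .$$
For $\kappa\ge3$, apply Lemmas 2(i) and 3. For $\kappa=2$, we may assume $\delta\le1$, and we apply Lemmas 2(ii) and 3 with Jensen's inequality. ■

**Proof of Theorem 2.** All three parts use the same construction. Fix $z^*$ with $\pi^*=\pi(z^*)$ satisfying $\pi^*(1-\pi^*)=v$, and make the parents independent.

For a feature $V\notin Z$, define a gate $g_V$. It equals $1$ if the parents of $V$ in $Z$ agree with $z^*$ and its parents outside $Z\cup\{T\}$ all equal $1$. Otherwise it equals $0$.

We select one or two children, with no directed path between them, and set $V=g_V$ for every other feature outside $Z$. By induction along a topological order, a selected child $Y$ has $g_Y=1$ exactly when $z$ agrees with $z^*$ on $R(Y)$. All features are fixed functions of $Z$ and the selected children, so we need only consider these variables.

*(a)* The parents-only predictor has regret $E\operatorname{Var}(\mu_Q\mid Z)\le v$.

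For the lower bound, select $Y$ with $R(Y)=Z$. Give each state of $Z_i$ other than $z_i^*$ probability $\eta$, so that $z^*$ has probability $w$. Under $Q'$, let $Y$ be an independent Bernoulli$(\pi^*)$ variable. Under $Q$, do the same when $g_Y=0$, and set $Y=T$ when $g_Y=1$. Then $Q_X=Q'_X$ and $\Lambda=wv$. Lemma 4 gives $wv/4$.

For the second bound, index the states of $Y$ modulo $q$. Choose $m\in[0,1]^q$ with mean $\pi^*$ and with at most one entry outside $\{0,1\}$. For each cyclic shift $l$, let $Y$ be uniform when $g_Y=0$. When $g_Y=1$, use the probabilities
$$\frac{m_{y+l}}{q\pi^*}\ \text{ if }T=1,\qquad\frac{1-m_{y+l}}{q(1-\pi^*)}\ \text{ if }T=0 .$$
All shifts give the same law of $X$, and the posterior at $(z^*,y)$ is $m_{y+l}$. The regret of any predictor, averaged over $l$, is at least $w$ times the variance of the entries of $m$. This variance is at least $v-1/(4q)$.

*(b)* Select $Y_1,Y_2$ with $R(Y_1)\cup R(Y_2)=Z$. A directed path between them would consist of proper descendants of $T$. One of the two sets would then contain the other, contradicting $\kappa=2$.

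Let $Z$ be uniform and put $Y_j=g_{Y_j}W_j$. The binary variables $W_1,W_2$ are independent given $T$, with these probabilities of being $1$:

| | $W_1$, $T=1$ | $W_1$, $T=0$ | $W_2$, $T=1$ | $W_2$, $T=0$ |
|---|---|---|---|---|
| $Q$ | $1/2$ | $s\pi^*$ | $0$ | $1/2$ |
| $Q'$ | $1/2$ | $0$ | $s(1-\pi^*)$ | $1/2$ |

Here $s=\sqrt{\tau/(24N)}\le1/2$. The outcome $(Y_1,Y_2)=(1,1)$ occurs only at $z^*$. It has probability $sv/(2|\mathcal Z|)$ under both distributions. Its posterior is $0$ under $Q$ and $1$ under $Q'$. Hence $\Lambda\ge sv/(2|\mathcal Z|)$.

Given $z$, every other outcome allowed by the gates has probability at least $\tau/4$ under both distributions, and its two probabilities differ by at most $s$. Thus $\chi^2\le12s^2/\tau=1/(2N)$, and Lemma 4 applies.

*(c)* Select any child $Y$, and let $Z$ be uniform. Under $Q$, let $Y$ be an independent fair coin. Under $Q'$, raise its probability of being $1$ to $1/2+s$ when $T=1$, where $s=(8N)^{-1/2}$. Even with $T$ observed, $\chi^2\le4s^2=1/(2N)$. At $Y=1$ the posteriors differ by
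$$\frac{2s\pi(1-\pi)}{1+2s\pi}\ge\frac{s\tau}2 .$$
Thus $\Lambda\ge s^2\tau^2/8$, and the proof of Lemma 4 gives the result. ■

**Proof of Theorem 3.** In the first pair of part (a) above, and in the pair of part (c), one distribution is obtained from the other by randomizing $Y$. Taking the latter as $P$ gives the lower bounds.

For $\kappa\ge2$, run Local-Refit with $\hat\pi=\pi$, requiring each child's table either to equal its training table or to ignore its parents. This closed set contains the true tables. The true and fitted tables satisfy the hypothesis of Lemma 2(iii), so Lemma 3 gives regret $O(N^{-1})$. ■

**Proof of Theorem 4.** Constants may depend on $p,k,\pi$ and $\eta$.

*Upper bound.* Fit the children's tables by maximum likelihood with the true $\pi$, and define $Q'$ and $h$ as before. The first argument in Lemma 3 does not require a binary target, and it gives $Eh^2\le C/N$. By Jensen's inequality, it suffices to show that each $x=(z,y)$ contributes at most $Ch^{2r/(r+1)}$ to the regret. As in Lemma 2, we may assume positive tables.

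For $S\subseteq\{1,\dots,p\}$, put
$$a_j^t=\theta_{Y_j}(y_j\mid t,z_j),\qquad A^t_S=\prod_{j\in S}a^t_j,\qquad f_S=\sum_t\pi_t(z)A_S^t .$$
Let $\bar a_j^t$ be the larger of the values of $a_j^t$ under $Q$ and $Q'$, and put $B^t_S=\prod_{j\in S}\bar a_j^t$. We omit $S$ for the full set and write $-j$ for the complement of $\{j\}$.

Inequality (2) still holds, and it gives $|\Delta f_S|\le Ch\,(\max_uB^u_S)^{1/2}$. If $S$ is a proper subset, we can vary a coordinate of $z$ outside $S$ without changing any $A^t_S$ or $B_S^t$. The spanning assumption then gives
$$|\Delta A^t_S|\le Ch\,\big(\max_uB_S^u\big)^{1/2}. \tag{8}$$
In particular $|\Delta a_j^t|\le C_1h$ for a constant $C_1$.

Put $m=f+f'+h^2\le4$. We have $B^t\le Cm$ for each $t$. This is immediate if two factors of $B^t$ are at most $2C_1h$. Otherwise, for all but at most one $j$, both values of $a_j^t$ are at least $\bar a_j^t/2$. Then $B^t$ is at most $2^p$ times the larger value of $A^t$, and hence at most $C(f+f')$.

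Let $i_t$ minimize $\bar a^t_j$ over $j$, and let $u(j)$ maximize $B^u_{-j}$ over $u$. For $j\ne i_t$ we have $B^t_{-j}\le\bar a_j^t$, so $B^t_{-j}\le(B^t)^{1/2}$. By (8),
$$|\Delta A^t|\le\bar a_j^t|\Delta A^t_{-j}|+B^t_{-j}|\Delta a_j^t|\le Ch\Big\{\bar a^t_j\big(B_{-j}^{u(j)}\big)^{1/2}+m^{1/2}\Big\}. \tag{9}$$

We claim that, of any two distinct classes $t,t'$, at least one satisfies
$$|\Delta A^t|\le Ch\,m^{(1-1/r)/2}. \tag{10}$$
Consider the indices $j\notin\{i_t,i_{t'}\}$, of which there are at least $p-2$. If one has $u(j)=t$, the first term in braces in (9) is at most $(B^t)^{1/2}$, and (10) follows. The same applies to $t'$.

Otherwise some third class $u$ equals $u(j)$ for at least $r$ of these indices. Among them choose $j$ with the largest $\bar a_j^u$. Then $B^u\le(\bar a_j^u)^r$, so $B^u_{-j}\le(B^u)^{1-1/r}$. Again (9) gives (10), which proves the claim.

Thus (10) holds for all but at most one class. Since $|\Delta f|\le Chm^{1/2}$ and $\pi$ is positive, it holds for the remaining class with a larger constant.

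If $f+f'\le h^2$, the contribution of $x$ is at most $2h^2$. Otherwise $f+f'\ge m/2$, and $|\mu_Q-\mu_{Q'}|\le C\sum_t|\Delta A^t|/m$. The contribution is then at most
$$C\min\{m,\ h^2m^{-1/r}\}\le Ch^{2r/(r+1)} .$$

*Lower bound.* Let $Z$ be uniform, fix $z^*$, and put $Y_j=\mathbf 1\{Z_j=z_j^*\}W_j$. The binary variables $W_j$ are independent given $T$.

Assign index $1$ to class $1$ and index $2$ to class $2$. Divide the other indices among classes $3,\dots,k$, giving class $t$ a number $n_t\le r$ of them. Let $0<s\le2^{-r}$. The probabilities that $W_j=1$ are as follows.

- In a class with no assigned index, they are all zero.
- In any other class, they are $1/2$ at the indices not assigned to that class.
- In a class $t\ge3$, they are $s^{1/n_t}$ at its assigned indices.
- At the assigned indices of classes $1$ and $2$, they are $(s\pi_2(z^*),0)$ under $Q$ and $(0,s\pi_1(z^*))$ under $Q'$.

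The all-ones outcome occurs only at $z^*$. It has the same probability, of order $s$, under both distributions. There the posterior of class $1$ is bounded away from zero under $Q$ and is zero under $Q'$. Hence $\Lambda\ge cs$.

Given $z$, any other possible outcome $y$ has some $y_j=0$. Let $t$ be the class assigned to $j$. The event $\{T=t,W=y\}$ produces $y$, and it has probability at least $cs^{1-1/r}$ under both distributions. The two probabilities of $y$ differ by at most $s$. Thus $\chi^2\le Cs^{1+1/r}$. Take $s$ to be a sufficiently small multiple of $N^{-r/(r+1)}$, and apply Lemma 4, whose proof also holds for the Euclidean norm. ■
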